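\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{\bf Agnostic Regression, Overlaps,\\ and a Scale-sensitive Dimension for the Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the sample complexity of agnostic regression with the squared loss for every class of $[0,1]$-valued functions. When the distribution on the domain is known, the answer is a new scale-sensitive quantity, the overlap dimension, defined by a condition on a Gram matrix. Apart from an additive $O(1/\eps)$, our upper and lower bounds agree up to absolute constants, in the sample size and in the accuracy, for every convex class, and up to one further logarithm for every class. A conditional version of the dimension characterizes, up to one logarithm, learning in expectation when the distribution is unknown. The upper bounds come from a general-purpose algorithm that converts the failure of a second moment lower bound into a predictor. The fat-shattering function cannot play this role. We show that Lipschitz functions in dimension $p$ have distribution-free sample complexity $\Theta(\eps^{-\max\{1+p/2,\,p-1/2\}})$, and that for $p\ne4$ knowing the distribution changes this to $\Theta(\eps^{-\max\{1+p/2,\,p-1\}})$. For $p>2$, other classes with a fat-shattering function of the same order need $\Theta(\eps^{-p})$ examples.
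\end{abstract}

\section{Introduction}

In agnostic regression, a learner receives independent examples $(x,y)$ and must produce a function whose mean squared error exceeds that of the best member of a known class $F$ by at most $\eps$. The regression function need not be close to $F$, and the learner's hypothesis need not belong to $F$. This paper asks how the number of examples required depends on $F$.

The standard answer uses the fat-shattering function of Kearns and Schapire \cite{ks}, whose finiteness characterizes uniform convergence and agnostic learnability \cite{abch,blw}. Bartlett and Long \cite{bl} made this quantitative for the absolute loss, and asked at what scale the dimension should be measured. Long \cite{long} found the scale for learning, Aiyer, Mansour, Moran, Shao and Waknine \cite{ammsw} found it for uniform convergence, and Alon, Hanneke, Moran and Waknine \cite{ahmw} obtained the optimal rate at that scale.

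For the squared loss, learning can be much faster than uniform convergence, and less is known. If the regression function lies in $F$, the sample complexity is governed by local metric entropy \cite{lecam,birge,yb}. Without that assumption there are upper bounds in terms of entropy and localized Rademacher averages \cite{lbw,rst,lrs,mendelson}. For classes whose entropy at scale $\gamma$ is $O(\gamma^{-p})$, Rakhlin, Sridharan and Tsybakov \cite{rst} proved that
\begin{equation}\label{e:rst}
O\big(\eps^{-(1+p/2)}\big)\quad(p<2),\qquad O\big(\eps^{-p}\big)\quad(p>2)
\end{equation}
examples suffice, and for $p>2$ they gave a class that needs $\Omega(\eps^{-(p-1)})$. To our knowledge, no quantity was known to give matching upper and lower bounds for each individual class.

We begin with the case in which the distribution $D$ of $x$ is known, as in the model of Benedek and Itai \cite{bi}. We define the \emph{overlap dimension} $\ov_{F,D}$ and prove that, for every $F$ and $D$, the number of examples needed for accuracy $\eps$ and confidence $1-\delta$ lies between
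\[
\frac12\,\ov_{F,D}(2\eps)-\frac7\eps
\qquad\text{and}\qquad
O\Big(\sum_{j\ge0}\ov_{F,D}(2^{j-2}\eps)+\frac1\eps\log\frac1\delta\Big).
\]
The sum has $O(\log(2/\eps))$ nonzero terms, of which the first is the largest. If $F$ is convex, the sum is at most $2\,\ov_{F,D}(\eps/4)$. Roughly, the overlap dimension is large if there is a function $c$ on which $F$ can improve by $\eps$ in many nearly orthogonal directions.

Next, we allow $D$ to be an unknown member of an arbitrary family, such as the family of all distributions. A conditional version $\ov^*$ of the dimension gives bounds of the same form for learning in expectation.

Finally, we show that a new dimension is needed. For $p>2$, the following three problems all have fat-shattering function $\Theta(\gamma^{-p})$. (The last row holds up to logarithms when $p=4$.)
\begin{center}
\begin{tabular}{ll}
problem & sample complexity\\ \hline
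scaled parities & $\Theta(\eps^{-p})$\\
Lipschitz functions in dimension $p$, unknown $D$ & $\Theta(\eps^{-\max\{1+p/2,\;p-1/2\}})$\\
Lipschitz functions in dimension $p$, worst known $D$ & $\Theta(\eps^{-\max\{1+p/2,\;p-1\}})$
\end{tabular}
\end{center}
The first row shows that (\ref{e:rst}) cannot be improved in general. The other two improve on it polynomially for every $p>2$. For Lipschitz functions the well-specified rate $\eps^{-(1+p/2)}$ survives misspecification up to dimension $3$, and up to dimension $4$ if $D$ is known.

The lower bound in terms of $\ov$ is the second moment method of nonparametric testing \cite{is}. Our main point is that this method, applied around the best center, is always tight for agnostic regression. If it fails, Hilbert space duality gives a statistic whose mean is large under every alternative. Reverse hypercontractivity \cite{borell,mos} turns this into a statistic that is large with high probability; Liu, van Handel and Verd\'u \cite{lhv} used the same tool to strengthen tests in information theory. We read a predictor off the statistic by sequential conditioning, as in \cite{yb}, and iterate on the residuals, as in agnostic boosting \cite{kk}. In well-specified models, Haussler and Opper \cite{ho} bounded cumulative risk by exponential moments of pairwise distances, and $\ov$ can be viewed as an agnostic relative of their quantity. Our general learners are not computationally efficient.

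\section{Definitions}

\subsection{Definitions for the agnostic regression model}\label{s:model}

Let $X$ be a countable set, and let $F\subseteq[0,1]^X$ be nonempty. For a distribution $D$ on $X$, write $\ip{u}{v}$ and $\|u\|$ for the inner product and norm of $L^2(D)$.

A \emph{source} is a distribution on $X\times[-1,2]$ whose regression function $\eta(x)=\E[y\mid x]$ takes values in $[0,1]$. Thus we allow every distribution on $X\times[0,1]$, and we leave room for noise at the ends of the interval. If the source has marginal $D$ on $X$, the \emph{excess error} of $h$ is
\[
\exc_{D,\eta}(h)=\E(h(x)-y)^2-\inf_{f\in F}\E(f(x)-y)^2=\|h-\eta\|^2-\inf_{f\in F}\|f-\eta\|^2 .
\]
It can be negative. It is at most $1$ for $h\in[0,1]^X$, and truncating $h$ to $[0,1]$ never increases it.

A learner is a possibly randomized map from samples to $[0,1]^X$. For a family $\cD$ of distributions on $X$, let $m_{F,\cD}(\eps,\delta)$ be the least number of examples from which some learner achieves excess error at most $\eps$ with probability at least $1-\delta$, for every source with marginal in $\cD$. Define $m_{F,\cD}(\eps)$ in the same way, requiring expected excess error at most $\eps$. We write $m_{F,D}$ if $\cD=\{D\}$, and $m_F$ if $\cD$ contains all distributions.

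Say that $F$ is \emph{star-shaped about $f_0$} if $f_0+\theta(f-f_0)\in F$ for all $f\in F$ and $\theta\in[0,1]$. If $F$ is star-shaped about the constant $1/2$, the room for noise is immaterial. By shrinking the labels toward $1/2$ by a factor of $3$ and expanding the hypothesis, a learner with accuracy $\eps/9$ for labels in $[0,1]$ yields one with accuracy $\eps$ for all sources.

\subsection{Definitions relating to $\fat$}

Points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} by $F$ if there are $r_1,\dots,r_d$ such that for every $s\in\{\pm1\}^d$ some $f\in F$ has $s_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $d$ is $\fat_F(\gamma)$.

\subsection{Definitions relating to $\ov$}

Fix $D$. Define $\ov_{F,D}(\eps)$ to be the supremum of the real numbers $k>0$ for which there are functions $c,\eta_1,\dots,\eta_N\in[0,1]^X$, a probability vector $\pi$, and a number $g\ge\eps$ such that
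\begin{align}
&\exc_{D,\eta_i}(c)\ge g\quad\text{for all }i,\label{e:gain}\\
&\sum_{i,j}\pi_i\pi_j\exp\big(k\ip{\eta_i-c}{\eta_j-c}\big)\le\exp(kg/32).\label{e:gram}
\end{align}
If there is no such $k$, the value is $0$. Clearly $\ov_{F,D}$ is nonincreasing and vanishes for $\eps>1$.

The \emph{center} $c$ plays the part of the thresholds $r_i$, and the differences $u_i=\eta_i-c$ play the part of the sign patterns. Condition (\ref{e:gain}) says that $F$ fits each pattern better than the center does. Condition (\ref{e:gram}) says that two random patterns rarely have a large inner product, or \emph{overlap}. Note that $\ov$ is measured in units of examples.

\subsection{Definitions relating to $\ov^*$}

For a probability vector $\pi$ and a symmetric matrix $K$ with positive entries, let
\[
\Lambda(\pi,K)=\inf_{w_1,\dots,w_N>0}\Big(\ln\sum_{i,j}\pi_i\pi_jw_iw_jK_{ij}-2\sum_i\pi_i\ln w_i\Big).
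\]
This is the objective of matrix scaling \cite{sinkhorn}. It is at most $\ln\sum_{i,j}\pi_i\pi_jK_{ij}$.

Suppose we are given $D_1,\dots,D_N\in\cD$, functions $c,\eta_1,\dots,\eta_N\in[0,1]^X$, and a probability vector $\pi$. Put $u_i=\eta_i-c$. Draw $i$ from $\pi$ and then $\xi=(x_1,\dots,x_k)$ from $D_i^k$. Let $\pi^\xi$ be the conditional law of $i$ given $\xi$, and let
\[
K^\xi_{ij}=\prod_{t=1}^k\Big(1+\frac{u_i(x_t)u_j(x_t)}{36}\Big).
\]
Define $\ov^*_{F,\cD}(\eps)$ to be the supremum of the integers $k\ge1$ for which these objects can be chosen with
\begin{equation}\label{e:star}
g:=\sum_i\pi_i\,\exc_{D_i,\eta_i}(c)\ge\eps
\qquad\text{and}\qquad
\E_\xi\,\Lambda(\pi^\xi,K^\xi)\le kg/600,
\end{equation}
and to be $0$ if there are none. Like $\ov$, this involves neither labels nor learners.

\section{Learning with a known marginal and $\ov$}

\begin{theorem}\label{t:known}
There is an absolute constant $C$ such that, for all $F$, $D$, $0<\eps<1$ and $0<\delta\le1/2$,
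\[
\frac12\,\ov_{F,D}(2\eps)-\frac7\eps\;\le\; m_{F,D}(\eps,\delta)\;\le\;
C\Big(\sum_{j\ge0}\ov_{F,D}(2^{j-2}\eps)+\frac1\eps\ln\frac1\delta\Big).
\]
The upper bound with $\delta=1/2$ also holds for $m_{F,D}(\eps)$, and $m_{F,D}(\eps)\ge(\ov_{F,D}(2\eps)-1)/2$.
\end{theorem}

The learner keeps a current hypothesis $c$ and improves it in rounds. We need three lemmas. The first is a reverse hypercontractive inequality of the type in \cite{mos}. We prove it because it is important that the operator $T$ does not depend on $P$.

\begin{lemma}\label{l:rhc}
Let $Q=Q_1\times\dots\times Q_k$ be a product of distributions on countable sets. Let $T=T_1\cdots T_k$, where $T_t\phi=\frac13\phi+\frac23\E_{Q_t}\phi$ acts on the $t$th coordinate. For each $t$, let $a_t$ be a function with values in $[-\frac12,\frac12]$ and $\E_{Q_t}a_t=0$. Put $P_t=(1+a_t)Q_t$ and $P'_t=(1+a_t/3)Q_t$, and let $P$ and $P'$ be the products. Then every nonzero $\Phi\ge0$ in $L^2(Q)$ satisfies
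\[
\E_P\big[(T(\Phi^2))^{-1/2}\big]\le\frac1{\E_{P'}\Phi}.
\]
\end{lemma}

\begin{proof}
Let $k=1$. By homogeneity assume $\E_Q\Phi^2=1$. Put $\phi=\Phi-1\ge-1$ and $V=\E_Q\phi^2=-2\E_Q\phi$. By convexity, $T(\Phi^2)=\frac13\Phi^2+\frac23\ge(1+\phi/3)^2$. Since $1/(1+z)\le1-z+\frac32z^2$ for $z\ge-\frac13$, and $P\le\frac32Q$,
\[
\E_P\big[(T(\Phi^2))^{-1/2}\big]\le1-\tfrac13\E_P\phi+\tfrac14V .
\]
Since $P'=\frac13P+\frac23Q$, we have $\E_{P'}\Phi=1+\frac13\E_P\phi-\frac13V$. These two positive numbers have sum at most $2$, so their product is at most $1$.

For $k>1$, let $T'=T_1\cdots T_{k-1}$ and $\psi=(T'(\Phi^2))^{1/2}$, so that $T(\Phi^2)=T_k(\psi^2)$. Fix the first $k-1$ coordinates. The case $k=1$ gives
$\E_{P_k}[(T(\Phi^2))^{-1/2}]\le1/\E_{P'_k}\psi$.
As $T'$ is an averaging operator, Minkowski's inequality gives $\E_{P'_k}\psi\ge(T'(\bar\Phi^2))^{1/2}$, where $\bar\Phi=\E_{P'_k}\Phi$. Now integrate over the first $k-1$ coordinates and apply the induction hypothesis to $\bar\Phi$.
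\end{proof}

For the rest of this section, let $Q$ be the law of $k$ independent pairs $(x_t,\sigma_t)$, with $x_t$ drawn from $D$ and $\sigma_t$ an independent uniform sign. Let $a=1/6000$. Given a center $c\in[0,1]^X$ and any $\eta\in[0,1]^X$, write
\[
u=\eta-c,\qquad G(\eta)=\exc_{D,\eta}(c),\qquad L_\eta=\prod_{t=1}^k\big(1+\sigma_tu(x_t)/6\big).
\]
Then $L_\eta>0$, $\E_QL_\eta=1$, and $\E_Q[L_\eta L_{\eta'}]=(1+\ip{u}{u'}/36)^k$.

\begin{lemma}\label{l:dual}
Suppose $k>37\,\ov_{F,D}(\eps)$ and $ak\eps\ge1$. For every center $c$ there is a $\Phi\ge0$ with $\E_Q\Phi^2=1$ such that, for all $\eta\in[0,1]^X$,
\[
\E_Q[\Phi L_\eta]\ge\tfrac12\,e^{ak(G(\eta)-\eps)} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed convex hull in $L^2(Q)$ of the functions $e^{-akG(\eta)}L_\eta$. We first show that every member of $\mathcal C$ has norm at least $e^{-ak\eps}/2$. It suffices to consider a finite convex combination $\sum_i\lambda_ie^{-akG(\eta_i)}L_{\eta_i}$. Let $\nu$ be its norm, and put $q_i=\lambda_ie^{-akG(\eta_i)}/\nu$. Then $\sum_iq_iL_{\eta_i}$ has norm $1$, so its mean $\sum_iq_i$ is at most $1$.

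For $g\ge\eps$, let $s(g)$ be the sum of the $q_i$ with $G(\eta_i)\ge g$. We claim that $s(g)<e^{-2akg}$. Otherwise, let $\pi_i=q_i/s(g)$ for those indices and discard the rest. Then
\[
\sum_{i,j}\pi_i\pi_j\big(1+\ip{u_i}{u_j}/36\big)^k\le s(g)^{-2}\le e^{4akg}.
\]
For $z\in[-1,1]$ we have $e^{kz/37}\le1+(1+z/36)^k$, because $\ln(1+z/36)\ge z/37$ on $[0,1]$. Hence
\[
\sum_{i,j}\pi_i\pi_j\,e^{(k/37)\ip{u_i}{u_j}}\le1+e^{4akg}\le e^{5akg}\le e^{(k/37)g/32}.
\]
This gives $\ov_{F,D}(\eps)\ge k/37$, a contradiction. By the claim,
\[
\frac1\nu=\sum_iq_ie^{akG(\eta_i)}\le e^{ak\eps}+\int_\eps^\infty ak\,e^{akg}s(g)\,dg\le2e^{ak\eps},
\]
as required.

Let $\Phi_0$ be the element of $\mathcal C$ of least norm, and let $\nu_0$ be that norm. Then $\Phi_0\ge0$, and $\E_Q[\Phi_0v]\ge\nu_0^2$ for all $v\in\mathcal C$. So $\Phi=\Phi_0/\nu_0$ satisfies $\E_Q[\Phi L_\eta]\ge\nu_0e^{akG(\eta)}$.
\end{proof}

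The next lemma describes one round of the learner.

\begin{lemma}\label{l:round}
Let $k$ and $\eps$ be as in Lemma~\ref{l:dual}. There is a procedure that takes $c\in[0,1]^X$ and $k$ examples and returns $c'\in[0,1]^X$ with the following property. For every source with marginal $D$ and regression function $\eta$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{e:round}
\exc_{D,\eta}(c')-\eps\le(1-4a)\big(\exc_{D,\eta}(c)-\eps\big)+\frac{10}k\ln\frac4\delta .
\end{equation}
\end{lemma}

\begin{proof}
Take $\Phi$ from Lemma~\ref{l:dual} and let $\Psi=T(\Phi^2)$. This is a positive probability density with respect to $Q$, and it does not depend on the source. Factor it into conditional densities:
\[
\Psi=\prod_{t=1}^k\rho_t(x_t)\big(1+\sigma_tv_t(x_t)\big).
\]
Here, under $\Psi Q$ and given the first $t-1$ pairs, $\rho_tD$ is the law of $x_t$, and $v_t(x)\in[-1,1]$ is the mean of $\sigma_t$ when $x_t=x$. Set $v_t=0$ off the support of $D$.

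The procedure replaces each label $y_t$ by a random sign $\sigma_t$ with mean $(y_t-c(x_t))/2$. It returns $c+\frac1{2k}\sum_tv_t$, truncated to $[0,1]$.

Let $b_t=\|u\|^2-\|u-v_t/2\|^2=\ip{v_t}{u}-\|v_t\|^2/4$. By convexity,
\begin{equation}\label{e:convex}
\exc_{D,\eta}(c')\le G(\eta)-\frac1k\sum_tb_t .
\end{equation}
The true law of the pairs $(x_t,\sigma_t)$ has density $\prod_t(1+\sigma_tu(x_t)/2)$ with respect to $Q$. Under this law, each of
\[
A_1=\tfrac12e^{ak(G(\eta)-\eps)}\Psi^{-1/2},\qquad
A_2=\prod_t\rho_t(x_t),\qquad
A_3=\prod_t\sqrt{1+\sigma_tv_t(x_t)}\;e^{-b_t/4}
\]
has mean at most $1$. For $A_1$, combine Lemmas~\ref{l:rhc} and~\ref{l:dual}. For $A_2$, each factor has conditional mean $1$. For $A_3$, the inequality $\sqrt{1+z}\le1+z/2-z^2/16$ on $[-1,1]$ shows that the $t$th square root has conditional mean at most $1+b_t/4$.

By Markov's inequality, with probability at least $1-\delta$ all three are at most $3/\delta$. Since
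\[
A_1A_2^{1/2}A_3=\tfrac12\exp\Big(ak(G(\eta)-\eps)-\tfrac14\sum_tb_t\Big),
\]
we then have
\[
\sum_tb_t\ge4ak(G(\eta)-\eps)-4\ln2-10\ln(3/\delta)\ge4ak(G(\eta)-\eps)-10\ln(4/\delta).
\]
Substituting in (\ref{e:convex}) gives (\ref{e:round}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:known}]
\emph{Upper bounds.} Let $\eps_j=2^{j-2}\eps$, and let $J\ge0$ be least with $8\eps_J\ge1$. Start from any hypothesis and run phases $j=J,J-1,\dots,0$. Phase $j$ consists of $R=3000$ rounds of Lemma~\ref{l:round} at scale $\eps_j$. Each round uses
\[
k_j=\Big\lceil37\,\ov_{F,D}(\eps_j)+\frac2{a\eps_j}\ln\frac4{\delta_j}\Big\rceil
\]
fresh examples, where $\delta_j=2^{-j-1}\delta/R$. With probability at least $1-\delta$, inequality (\ref{e:round}) holds in every round, with $\delta_j$ in place of $\delta$. In that case, if phase $j$ starts with excess error at most $8\eps_j$, it ends with excess error at most
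\[
\eps_j+(1-4a)^R\,7\eps_j+\frac1{4a}\cdot5a\eps_j\le4\eps_j .
\]
By induction the final excess error is at most $4\eps_0=\eps$. The number of examples is $R\sum_{j\le J}k_j$, which is of the stated order.

Integrating over $\delta$ shows that (\ref{e:round}) holds in expectation with $\ln(4e)$ in place of $\ln(4/\delta)$. Since $\delta_j\le1/e$, the same recursion bounds the expected excess error of this learner by $\eps$.

\emph{Lower bounds.} Suppose (\ref{e:gain}) and (\ref{e:gram}) hold with parameter $k_0\ge1$ and $g\ge2\eps$. By Jensen's inequality, they hold for $k=\lfloor k_0\rfloor$. Draw $i$ from $\pi$, and generate examples with $x\sim D$ and $y=c(x)+\sigma$, where $\sigma$ is a sign with mean $u_i(x)$. Given $i$, this is a source with regression function $\eta_i$. Let $M$ be the law of $Z_1,\dots,Z_k$, where $Z_t=(x_t,\sigma_t)$. Then
\[
\KL(M\|Q)\le\ln\E_Q\Big(\frac{dM}{dQ}\Big)^2=\ln\sum_{i,j}\pi_i\pi_j(1+\ip{u_i}{u_j})^k\le\frac{kg}{32}.
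\]

Consider a learner that computes $h$ from $S=(Z_1,\dots,Z_n)$, where $n\le k/2$. As we are averaging over $i$, we may assume it is deterministic. Let $B$ be a $\{0,1\}$-valued function of $(i,S)$, with entropy $H(B)$, and let $\bar u=\E[u_i\mid S,B]$. By the chain rule, the expected divergence of the conditional law of $Z_{n+1},\dots,Z_k$, given $(S,B)$, from their law under $Q$ is at most $kg/32+H(B)$. A sign with mean $z$ has divergence at least $z^2/2$ from a uniform sign. So, by the chain rule and Jensen's inequality, the same divergence is at least $(k-n)\E\|\bar u\|^2/2$. Hence
\begin{equation}\label{e:small}
\E\|\bar u\|^2\le g/8+4H(B)/k .
\end{equation}
By (\ref{e:gain}), $\exc_{D,\eta_i}(h)\ge g-2\ip{h-c}{u_i}+\|h-c\|^2$, and so
\begin{equation}\label{e:post}
\E[\exc_{D,\eta_i}(h)\mid S,B]\ge g-\|\bar u\|^2 .
\end{equation}

Taking $B$ constant shows that the expected excess error is at least $7g/8>\eps$. Thus $m_{F,D}(\eps)>k/2$.

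Now let $B$ indicate the event $\exc_{D,\eta_i}(h)\le\eps$. On this event, (\ref{e:post}) forces $\|\bar u\|^2\ge g/2$. If the event has probability at least $1/2$, then (\ref{e:small}) gives $g/8\le4\ln2/k$, so $k<12/\eps$. In all cases, therefore, $m_{F,D}(\eps,\delta)\ge k/2-6/\eps\ge k_0/2-7/\eps$.
\end{proof}

For convex classes the sum over scales costs only a constant.

\begin{corollary}
If $F$ is convex, or star-shaped about some $f_0$, then
\[
\frac{\ov_{F,D}(2\eps)-1}2\le m_{F,D}(\eps)\le C\Big(\ov_{F,D}(\eps/4)+\frac1\eps\Big)
\]
and $m_{F,D}(\eps,\delta)\le C(\ov_{F,D}(\eps/4)+\eps^{-1}\ln(1/\delta))$, for an absolute constant $C$.
\end{corollary}

\begin{proof}
Apply the map $h\mapsto f_0+\theta(h-f_0)$ to $c,\eta_1,\dots,\eta_N$, where $0<\theta\le1$. It multiplies the overlaps by $\theta^2$ and maps $F$ into itself. So (\ref{e:gain}) and (\ref{e:gram}) hold for the images with $\theta^2g$ and $k/\theta^2$. Thus $\ov_{F,D}(2^{j-2}\eps)\le2^{-j}\ov_{F,D}(\eps/4)$.
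\end{proof}

\section{Learning with an unknown marginal and $\ov^*$}

\begin{theorem}\label{t:unknown}
For every $F$, every nonempty family $\cD$, and $0<\eps<1$,
\[
\frac1{72}\,\ov^*_{F,\cD}(2\eps)\;\le\;m_{F,\cD}(\eps)\;\le\;150\Big(\sum_{j\ge0}\ov^*_{F,\cD}(2^{j-2}\eps)+\log_2\frac2\eps\Big).
\]
\end{theorem}

The following lemma takes the place of Lemma~\ref{l:dual}.

\begin{lemma}\label{l:scale}
Let $L_1,\dots,L_N$ be densities with respect to a distribution $Q$ on a finite set, with $K_{ij}=\E_Q[L_iL_j]>0$. Let $M=\sum_i\pi_iL_iQ$.
\begin{enumerate}
\item[(i)] $\KL(M\|Q)\le\Lambda(\pi,K)$.
\item[(ii)] There is a $\Phi\ge0$ with $\E_Q\Phi^2=1$ and $2\sum_i\pi_i\ln\E_Q[\Phi L_i]=\Lambda(\pi,K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that every $\pi_i>0$. Put $L=\sum_i\pi_iL_i$ and $L^w=\sum_i\pi_iw_iL_i$, so that $\E_Q(L^w)^2=\sum_{i,j}\pi_i\pi_jw_iw_jK_{ij}$.

(i) Write $\ln L=\ln((L^w)^2/L)-2\ln(L^w/L)$. By Jensen's inequality, $\E_M\ln((L^w)^2/L)\le\ln\E_Q(L^w)^2$. Since $L^w/L$ is the posterior mean of $w_i$, Jensen's inequality also gives $\E_M\ln(L^w/L)\ge\sum_i\pi_i\ln w_i$.

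(ii) The objective defining $\Lambda$ is unchanged by scaling $w$. On the set where $\E_Q(L^w)^2=1$, the $w_i$ are bounded, and the objective tends to infinity if some $w_i$ tends to $0$. So this set contains a minimizer $w$. Setting the partial derivatives to zero gives $\E_Q[L^wL_i]=1/w_i$. Take $\Phi=L^w$.
\end{proof}

We also need an identity. Let $\pi$ be a prior on finitely many sources, with marginals $D_i$ and regression functions $\eta_i$. Let $r_n$ be the least expected excess error, averaged over $\pi$, that a learner can achieve from a sample $S_n$ of size $n$. The optimal prediction at a fresh point $x\sim D_i$ is $\E[\eta_i(x)\mid S_n,x]$. So for any center $c$, with $u_i=\eta_i-c$,
\begin{equation}\label{e:bayes}
r_n=\sum_i\pi_i\,\exc_{D_i,\eta_i}(c)-\Delta_n,\qquad
\Delta_n=\E\big(\E[u_i(x)\mid S_n,x]\big)^2 .
\end{equation}
The sequence $\Delta_n$ is nondecreasing.

\begin{proof}[Proof of Theorem~\ref{t:unknown}]
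\emph{Upper bound.} We claim that for every prior on finitely many sources with marginals in $\cD$, every $\alpha>0$, and every integer $k>\ov^*_{F,\cD}(\alpha)$,
\begin{equation}\label{e:contract}
r_k-\alpha\le\tfrac{149}{150}(r_0-\alpha).
\end{equation}
This is clear if $r_0<\alpha$. Otherwise, let $c$ be the optimal predictor based on no examples, so that $g=r_0\ge\alpha$ in (\ref{e:star}). By the choice of $k$, we have $\E_\xi\Lambda(\pi^\xi,K^\xi)>kr_0/600$.

Draw $k$ examples, and replace each $y_t$ by a sign $\sigma_t$ with mean $(y_t-c(x_t))/2$. Fix $\xi$. Let $M^\xi$ be the conditional law of the signs, and let $Q$ be uniform on $\{\pm1\}^k$. The densities $L_i=\prod_t(1+\sigma_tu_i(x_t)/6)$ have Gram matrix $K^\xi$. Take $\Phi$ from Lemma~\ref{l:scale}(ii), with weights $\pi^\xi$, and let $\Psi=T(\Phi^2)$. By Jensen's inequality and Lemma~\ref{l:rhc},
\[
\E[\ln\Psi\mid i,\xi]\ge-2\ln\E[\Psi^{-1/2}\mid i,\xi]\ge2\ln\E_Q[\Phi L_i].
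\]
Averaging over $\pi^\xi$, and using the fact that $\Psi$ is a density,
\[
\Lambda(\pi^\xi,K^\xi)\le\E_{M^\xi}\ln\Psi\le\KL(M^\xi\|Q).
\]
A sign with mean $z$ has divergence at most $z^2$ from a uniform sign. So the chain rule gives
\[
\E_\xi\KL(M^\xi\|Q)\le\frac14\sum_{t=1}^k\E\big(\E[u_i(x_t)\mid\xi,\sigma_1,\dots,\sigma_{t-1}]\big)^2\le\frac k4\Delta_{k-1}\le\frac k4(r_0-r_k).
\]
For the second inequality, condition instead on $x_t$ and all of the other $k-1$ examples. It follows that $r_0-r_k>r_0/150$, which proves (\ref{e:contract}).

Applying (\ref{e:contract}) to the posterior after $n$ examples and averaging gives $r_{n+k}-\alpha\le\frac{149}{150}(r_n-\alpha)$. Let $\eps_j$ and $J$ be as in the proof of Theorem~\ref{t:known}. Since $1+7/e<4$, taking $150$ such steps with $\alpha=\eps_j$ reduces $r_n$ from $8\eps_j$ to $4\eps_j$. So every finite prior has $r_n\le\eps$ for
\[
n=150\sum_{j=0}^J\big(\ov^*_{F,\cD}(\eps_j)+1\big),
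\]
and $J+1\le\log_2(2/\eps)$.

It remains to find a single learner for all sources. Randomly rounding the labels to $\{-1,2\}$ preserves the regression function, so assume that they lie in this set. The deterministic learners for samples of size $n$ then form a countable product of copies of $[0,1]$, which is compact and convex. For each source, the expected excess error is a convex function of the learner, and it is continuous by dominated convergence. The minimax theorem gives, for any finitely many sources, one learner with expected excess error at most $\eps$ on each. By compactness, one learner achieves this for all sources.

\emph{Lower bound.} Suppose (\ref{e:star}) holds with $g\ge2\eps$, and let $n\le k/72$. As before, use labels $y=c(x)+\sigma$, where the sign $\sigma$ has mean $u_i(x)$. Draw $k$ examples. Independently for each $t$, let $\omega_t=\sigma_t$ with probability $1/36$, and let $\omega_t=0$ otherwise. Let $Q$ be the law that $\omega$ would have if the signs were uniform.

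Given $i$ and $\xi$, the density of $\omega$ with respect to $Q$ is $\prod_t(1+\omega_tu_i(x_t))$. These densities have Gram matrix $K^\xi$. So Lemma~\ref{l:scale}(i) and the chain rule give
\[
\frac{kg}{600}\ge\frac1{72}\sum_{t=1}^k\E\big(\E[u_i(x_t)\mid\xi,\omega_1,\dots,\omega_{t-1}]\big)^2 .
\]
A binomial variable with an integer mean has that mean as a median. Hence, for each of the at least $k/2$ indices $t>36n$, with probability at least $1/2$ at least $n$ of $\omega_1,\dots,\omega_{t-1}$ are nonzero. The pattern of zeros is independent of $i$ and of the examples, so by Jensen's inequality each such term is at least $\Delta_n/2$. Therefore $\Delta_n\le288g/600<g/2$, and (\ref{e:bayes}) gives $r_n>\eps$.
\end{proof}

\section{Sample complexity bounds and $\fat$}

In this section we establish the table in the introduction. Say that a metric space $X$ \emph{has dimension $p$} if the largest number $N(\gamma)$ of points at pairwise distances greater than $\gamma$ is $\Theta(\gamma^{-p})$ for $0<\gamma\le1$. For example, for $0<s\le1$, the rational points of $[0,1]^d$ with the metric $|x-x'|^s$ have dimension $d/s$. Implicit constants below may depend on $X$.

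Let $F$ be the class of $1$-Lipschitz functions from $X$ to $[0,1]$. On points at pairwise distances greater than $2\gamma$, any values in $[\frac12-\gamma,\frac12+\gamma]$ extend to a member of $F$. Conversely, $\gamma$-shattered points are at least $2\gamma$ apart. So $\fat_F(\gamma)=\Theta(\gamma^{-p})$ as $\gamma\to0$.

\begin{theorem}\label{t:lip}
Let $F$ be the class of $1$-Lipschitz $[0,1]$-valued functions on a space of dimension $p>0$. As $\eps\to0$,
\[
m_F(\eps)=\Theta\big(\eps^{-\max\{1+p/2,\;p-1/2\}}\big),
\]
and, if $p\ne4$,
\[
\sup_Dm_{F,D}(\eps)=\Theta\big(\eps^{-\max\{1+p/2,\;p-1\}}\big).
\]
If $p=4$, the last quantity is $\Omega(\eps^{-3})$ and $O(\eps^{-3}\log^4(1/\eps))$.
\end{theorem}

By the remark in Section~\ref{s:model}, these rates also hold when the labels are confined to $[0,1]$. The theorem shows that $\sup_D\ov_{F,D}$ cannot replace $\ov^*$ in Theorem~\ref{t:unknown}. Here the upper bounds are attained by explicit learners, built from the following one.

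\begin{lemma}\label{l:cells}
Let $X$ be partitioned into $d$ cells, and let $0<\tau\le1$. Suppose we have $n\ge1$ examples $(x,z)$ with $x\sim D$, $|z|\le2$ and $\E[z\mid x]=u(x)$. Let $A=\sqrt{d/n}$ if $D$ is known, and $A=\sqrt{d/n}+d/n$ if it is not. There is an estimator $h$ such that, for every $v$ that is constant on cells and satisfies $|v|\le\gamma$,
\[
\E\big[2\ip{h}{u}-\|h\|^2\big]\ge2\ip{v}{u}-4\tau^2-3\gamma^2(1+A/\tau).
\]
\end{lemma}

\begin{proof}
Consider a cell of mass $q>0$ on which $u$ has mean $\bar u$. Suppose it receives $\ell$ examples, with label sum $Z$. Let $\beta(s)=\min\{1,\tau\sqrt s\}$. If $D$ is known, set $h=\beta(nq)Z/(nq)$ on the cell, and put $b=\beta(nq)$. Otherwise set $h=\beta(\ell)Z/\ell$, with $h=0$ if $\ell=0$, and put $b=\E\beta(\ell)$.

In the first case, $h$ has mean $\beta(nq)\bar u$ and variance at most $4\tau^2$. In the second, given $\ell$, it has mean $\beta(\ell)\bar u$ and variance at most $4\tau^2$. As $2\beta-\beta^2\ge\beta$, in both cases
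\[
\E[2h\bar u-h^2]\ge b\bar u^2-4\tau^2\ge2\gamma|\bar u|-\gamma^2/b-4\tau^2 .
\]
In the first case, $1/b\le1+1/(\tau\sqrt{nq})$. In the second, $\Pr[\ell\ge\lfloor nq\rfloor]\ge1/2$ if $nq\ge1$, and $\Pr[\ell\ge1]\ge nq/2$ if $nq<1$. This gives
\[
\frac1b\le3\Big(1+\frac1{\tau\sqrt{nq}}+\frac1{\tau nq}\Big).
\]
Multiply by $q$ and sum over the cells, using $\sum\sqrt q\le\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lip}]
\emph{Upper bounds.} Let $\gamma_j=2^{-j}\sqrt\eps$, and let $J$ be least with $\gamma_J\le\eps$. For $0\le j\le J$, choose a $\gamma_j$-net of size $d_j\le N(\gamma_j)$. Send each point of $X$ to a nearest point of net $J$, and each point of net $j$ to a nearest point of net $j-1$. Let $\phi_j(x)$ be the resulting image of $x$ in net $j$, and call the fibers of $\phi_j$ the cells of level $j$. For $f\in F$ put $f_j=f\circ\phi_j$. Then $|f-f_0|\le2\sqrt\eps$ and $|f-f_J|\le\eps$. Also, $f_j-f_{j-1}$ is constant on the cells of level $j$ and is bounded by $2\gamma_j$.

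From $n$ examples, let $c$ be the average label in each cell of level $0$, truncated to $[0,1]$, with value $1/2$ on empty cells. If $\bar\eta$ is the average of $\eta$ on these cells, then $\E\|c-\bar\eta\|^2=O(d_0/n)$. Put $u=\eta-c$. Since $f_0-c$ is constant on the cells of level $0$,
\[
2\ip{u}{f_0-c}=2\ip{\bar\eta-c}{f_0-c}\le2\|\bar\eta-c\|^2+\tfrac12\|f_0-c\|^2\le2\|\bar\eta-c\|^2+\|f-c\|^2+4\eps .
\]
Therefore
\begin{equation}\label{e:coarse}
\|c-\eta\|^2-\|f-\eta\|^2=2\ip{u}{f-c}-\|f-c\|^2\le2\ip{u}{f_J-f_0}+2\|\bar\eta-c\|^2+6\eps .
\end{equation}

Take $n$ further examples, with $z=y-c(x)$. For $1\le j\le J$, let $h_j$ and $A_j$ be given by Lemma~\ref{l:cells} for the cells of level $j$, with $\tau=\sqrt\eps$. Let $w$ be the probability vector with $w_j$ proportional to $\gamma_j(1+A_j/\tau)^{1/2}$, and let $h=\sum_jw_jh_j$. Apply the lemma to $v=(f_j-f_{j-1})/w_j$ and average over $j$. By convexity, given $c$,
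\[
\E\big[2\ip{h}{u}-\|h\|^2\big]\ge2\ip{u}{f_J-f_0}-4\eps-12\Big(\sum_j\gamma_j(1+A_j/\tau)^{1/2}\Big)^2 .
\]
Combined with (\ref{e:coarse}), this shows that $c+h$ has expected excess error
\[
O\Big(\eps+\frac{d_0}n+\eps^{-1/2}\Big(\sum_j\gamma_j\sqrt{A_j}\Big)^2\Big).
\]
If $D$ is known, this is $O(\eps)$ once
\[
n\ge\eps^{-1-p/2}+\eps^{-3}\Big(\sum_j\gamma_j^{1-p/4}\Big)^4 .
\]
The last term is $O(\eps^{-1-p/2})$ for $p<4$, $O(\eps^{-3}\log^4(1/\eps))$ for $p=4$, and $O(\eps^{1-p})$ for $p>4$. If $D$ is unknown, we also require $n\ge\eps^{-3/2}(\sum_j\gamma_j^{1-p/2})^2$. This is $O(\eps^{1/2-p})$ for $p>2$ and $o(\eps^{-1-p/2})$ for $p\le2$.

\emph{Lower bounds for known $D$.} Let $D$ be uniform on $d=N(2\gamma)$ points at pairwise distances greater than $2\gamma$, and let $\gamma\le\beta\le1/2$. Take $c=1/2$, and on these points take $\eta_s=1/2+\beta s$, with $s$ uniform on $\{\pm1\}^d$. Comparing with $1/2+\gamma s$ shows that (\ref{e:gain}) holds with $g=\beta\gamma$. The left side of (\ref{e:gram}) is
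\[
\cosh(k\beta^2/d)^d\le\exp\big(k^2\beta^4/(2d)\big),
\]
so $\ov_{F,D}(\beta\gamma)\ge d\gamma/(16\beta^3)$. By Theorem~\ref{t:known}, the choice $\beta=\gamma=\sqrt{2\eps}$ gives $\Omega(\eps^{-1-p/2})$, and the choice $\beta=1/2$, $\gamma=4\eps$ gives $\Omega(\eps^{1-p})$.

\emph{Lower bound for unknown $D$.} Use the same $d$ points with $\gamma=16\eps$, and let $1\le n<d\sqrt\eps/4$. Choose a uniformly random set $H$ of $2n$ of the points. Let $D$ be the average of the uniform distribution on all $d$ points and the uniform distribution on $H$. A point of $H$ is thus $1+\kappa$ times as heavy as any other point, where $\kappa=d/(2n)\ge2$. On $H$, each label is a fresh fair bit. At each other point, the label is a fixed bit, chosen uniformly and independently in advance.

The mass outside $H$ is at least $1/4$. Compare $c=1/2$ with the member of $F$ that equals $1/2$ on $H$ and moves by $\gamma$ toward the label elsewhere. This shows that $c$ has excess error at least $(\gamma-\gamma^2)/4\ge2\eps$. We now bound $\Delta_n$ in (\ref{e:bayes}).

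If the test point $x$ does not occur in $S_n$, then $\E[u(x)\mid S_n,x]=0$ by symmetry. Suppose it occurs $\ell\ge1$ times. Each possible set $H$ not containing $x$ has at least $n$ members that do not occur in $S_n$. Exchanging one of them for $x$ multiplies the likelihood of $(S_n,x)$ by at least $(1+\kappa)^{\ell+1}2^{-\ell}\ge\kappa^2/2$. Each set containing $x$ arises from at most $d$ such exchanges. Hence
\[
\Pr[x\notin H\mid S_n,x]\le\frac{2d}{n\kappa^2}=\frac4\kappa .
\]
Since $u$ vanishes on $H$ and $|u|\le1/2$, we get $\Delta_n\le4/\kappa^2=16n^2/d^2<\eps$. So $r_n>\eps$, and $m_F(\eps)=\Omega(d\sqrt\eps)=\Omega(\eps^{1/2-p})$.
\end{proof}

The sign patterns on $d$ points have typical overlap of order $d^{-1/2}$. The same number of parities are exactly orthogonal. The fat-shattering function does not see this difference, but the sample complexity does.

\begin{proposition}
For every $p>2$ there is a class $F$ with $\fat_F(\gamma)=\Theta(\gamma^{-p})$ and sup-norm entropy $\Theta(\gamma^{-p})$ for which $m_F(\eps)$ and $\sup_Dm_{F,D}(\eps)$ are both $\Theta(\eps^{-p})$. The lower bound holds with labels in $\{0,1\}$.
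\end{proposition}

\begin{proof}
Let $X$ be the disjoint union over $j\ge1$ of the cubes $\{0,1\}^{d_j}$, where $d_j=\lceil2^{jp}\rceil$. For each $j$ and each $\pm1$-valued parity $\chi$ on the $j$th cube, put in $F$ the function equal to $1/2+2^{-j}\chi$ on that cube and to $1/2$ elsewhere.

The unit vectors of the $j$th cube are $2^{-j}$-shattered. The constant $1/2$, together with the functions having $2^{-j}>\gamma$, is a sup-norm $\gamma$-cover of size $\exp(O(\gamma^{-p}))$. These two facts give the orders of the entropy and of $\fat_F$. The upper bound on $m_F$ is then (\ref{e:rst}), after rescaling the labels.

For the lower bound, let $\eps$ be small, choose $j$ with $4\eps\le2^{-j}<8\eps$, and let $D$ be uniform on the $j$th cube. Let $y=(1+\chi(x))/2$ for a uniformly random parity $\chi$. The center $c=1/2$ has excess error at least $2^{-j}-4^{-j}\ge2\eps$. Given $n$ examples, $\chi(x)$ is a uniform sign unless $x$ lies in their linear span. So $\Delta_n\le2^{n-d_j}<\eps$ for $n\le d_j/2$, and (\ref{e:bayes}) gives $r_n>\eps$.
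\end{proof}

\end{document}
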